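# The Exact Price of Decoupling Actor and Critic Entropy in Discrete Soft Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Soft Actor-Critic (DSAC) and related methods can improve markedly when the critic's entropy coefficient $\zeta$ differs from the actor's coefficient $\tau$. The existing tabular guarantee, due to Asad, Babanezhad and Vaswani, shows that a mixture of $K$ iterates is within $\tilde O(1/K)+2\delta/(1-\gamma)^2$ of the optimal regularized value, where $\delta=|\tau-\zeta|\ln(A)/(1-\gamma)$. We determine the true worst-case error floor. With the same step sizes and any number of Bellman steps, the *last* iterate has sub-optimality at most $\Psi(\gamma\delta+\tilde O(1/K))$, for an explicit function $\Psi(y)\le\min\{y,y^2/(8\tau)\}$. This removes two horizon factors from the floor, makes it quadratic in a small mismatch, and gives an $\tilde O(1/K^2)$ rate when $\zeta=\tau$. The bound also covers the forward KL actors, which the earlier theorem excludes. A three-state MDP attains the floor $\Psi(\gamma\delta)$, including its constant, up to a correction exponentially small in $1/\tau$. For the reverse KL natural policy gradient actor, we further prove geometric convergence to a floor at every constant step size. Finally, we show that removing the proximal term, as DSAC does, can cost an additional horizon factor.

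## 1 Introduction

Soft Actor-Critic (Haarnoja et al., 2018) uses entropy in both the actor's objective and the critic's target. Asad et al. (2025) found that its discrete version (Christodoulou, 2019) becomes much stronger on Atari once the critic's entropy term is removed. They proposed a family of methods with separate coefficients $\tau$ and $\zeta$, an $m$-step critic, and four actors. Each actor combines an NPG step (Kakade, 2001) or an SPMA step (Asad et al., 2024) with a reverse KL (RKL) or forward KL (FKL) projection.

Their main result (Theorem 2, with the last constant taken from its proof) concerns the uniform mixture $\bar\pi_K$ of the iterates of an RKL actor:

$$
\|v_\tau^*-v_\tau^{\bar\pi_K}\|_\infty\le \tilde O\!\left(\frac{1}{K(1-\gamma)^3}+\frac{\gamma^m}{K(1-\gamma)^5}\right)+\frac{2\delta}{(1-\gamma)^2},\qquad \delta:=\frac{|\tau-\zeta|\ln A}{1-\gamma}. \tag{1}
$$

Later work obtains faster rates when $\zeta=\tau$ (Zorba et al., 2026; Chen et al., 2026), but does not address the last term of (1). For the recommended choice $\zeta=0$ and $\gamma=0.99$, this term exceeds the entire range of the value function as soon as $\tau\ln A\ge10^{-4}$. The decoupled case is also structurally harder. It includes Boltzmann value iteration, whose operator can have several fixed points (Asadi and Littman, 2017). This leads to our central question:

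> *Exactly how much value can be lost by decoupling the two entropies, and how quickly does the last iterate get within that loss?*

**Contribution 1**: In Section 4, we replace (1) by a last-iterate bound $\Psi(\gamma\delta+\tilde O(1/K))$ that holds for all four actors and every $m$ (Theorem 2). The key observation is that, up to small errors, the soft Bellman residual of the actor's logits is a running average of the entropy mismatch. Consequently, each iterate is optimal for a slightly perturbed reward, whether or not the iterates converge.

**Contribution 2**: For NPG-RKL with any constant step size, including DSAC itself, we prove geometric convergence to a floor of at most $2\delta/(1-\gamma)$. The floor decreases to $\Psi(\gamma\delta)$ as the step size tends to zero (Theorem 3).

**Contribution 3**: In Section 5, we prove matching lower bounds. The floor $\Psi(\gamma\delta)$ cannot be improved for any of the four actors (Theorem 4). DSAC without critic entropy can lose $\Omega(\delta/(1-\gamma))$ at arbitrarily late iterations (Theorem 5).

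## 2 Preliminaries

We work with a finite MDP with $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, transition kernel $\mathcal P$ and discount factor $\gamma\in(0,1)$. Throughout, $\tau>0$ and $\zeta\ge0$. Inequalities between functions hold entrywise, and $\operatorname{sp}(f):=\max f-\min f$.

For a policy $\pi$ and a state-action function $q$, the expectation $\langle\pi,q\rangle$, the Shannon entropy $\mathcal H(\pi)$ and the divergence $\mathrm{KL}(\pi\|\pi')$ are functions of the state. Let $(Pv)(s,a):=\sum_{s'}\mathcal P(s'|s,a)v(s')$ and $P^\pi q:=P\langle\pi,q\rangle$. The evaluation operator with coefficient $\zeta$ is

$$T_\zeta^\pi q:=r+\gamma P\big[\langle\pi,q\rangle+\zeta\mathcal H(\pi)\big].$$

Its fixed point is $q_\zeta^\pi$, and $v_\zeta^\pi:=\langle\pi,q_\zeta^\pi\rangle+\zeta\mathcal H(\pi)$.

For a state-action function $z$, define $\pi^z(a|s)\propto e^{z(s,a)/\tau}$ and $L(z)(s):=\tau\ln\sum_a e^{z(s,a)/\tau}$. Every policy $\pi$ satisfies

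$$L(z)=\langle\pi,z\rangle+\tau\mathcal H(\pi)+\tau\,\mathrm{KL}(\pi\|\pi^z). \tag{2}$$

The soft optimality operator $T_\tau z:=r+\gamma PL(z)$ therefore satisfies $T_\tau z=T_\tau^{\pi^z}z\ge T_\tau^\pi z$. It is a monotone $\gamma$-contraction. Its fixed point $q_\tau^*$ gives the optimal value $v_\tau^*=L(q_\tau^*)$ and the optimal policy $\pi_\tau^*=\pi^{q_\tau^*}$ (Geist et al., 2019).

We set $H:=\frac{1+\max\{\tau,\zeta\}\ln A}{1-\gamma}$ and define $\delta$ as in (1). Our bounds use

$$\Psi(y):=\tau\,\phi(y/\tau),\qquad \phi(x):=\frac{x}{1-e^{-x}}-1-\ln\frac{x}{1-e^{-x}},\qquad \phi(0):=0.$$

By Lemma 1, $\Psi$ is nondecreasing and 1-Lipschitz. It is at most $\min\{y,y^2/(8\tau)\}$, and within a universal constant factor of this minimum.

## 3 The Decoupled Actor-Critic Framework

We recall the tabular methods of Asad et al. (2025). The initial policy $\pi_0$ is uniform.

### 3.1 Policy Evaluation

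For $m\in\{1,2,\dots,\infty\}$, the critic computes

$$q_0=q_\zeta^{\pi_0},\qquad q_t=(T_\zeta^{\pi_t})^m q_{t-1},\qquad v_t:=\langle\pi_t,q_t\rangle+\zeta\mathcal H(\pi_t). \tag{3}$$

Here $m=\infty$ means exact evaluation, with $\gamma^\infty:=0$. Since $1+\gamma H+\zeta\ln A\le H$, every $T_\zeta^\pi$ preserves the range $[0,1+\gamma H]$. Hence, for every $t$ and every policy $\pi$,

$$0\le q_t\le H,\qquad 0\le\langle\pi,q_t\rangle+\zeta\mathcal H(\pi)\le H. \tag{4}$$

Asad et al. additionally clip $q_t$ to $[0,(1+\tau\ln A)/(1-\gamma)]$. For $0\le\zeta\le\tau$, which includes their two main settings $\zeta=0$ and $\zeta=\tau$, (4) shows that the clip is never active. In this range, (3) is exactly their critic. For $\zeta>\tau$, our results apply with the clipping level raised to $H$, and we make no claim about the lower level.

### 3.2 Policy Optimization

Given a step size $\eta_t$, the actor first forms one of

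$$\pi_{t+1/2}\propto\pi_t\,e^{\eta_tq_t}\quad\text{(NPG)},\qquad\qquad \pi_{t+1/2}\propto\pi_t\,[1+\eta_t(q_t-v_t)]\quad\text{(SPMA)}.$$

With $\tau_t:=\tau\eta_t$, it then obtains $\pi_{t+1}$ by minimizing, at each state, one of

$$\mathrm{KL}(\pi\|\pi_{t+1/2})-\tau_t\mathcal H(\pi)\quad\text{(RKL)},\qquad\qquad \mathrm{KL}(\pi_{t+1/2}\|\pi)-\tau_t\mathcal H(\pi)\quad\text{(FKL)}.$$

We write $\alpha_t:=1/(1+\tau_t)$ and $\beta_t:=1-\alpha_t\le\tau\eta_t$. DSAC is NPG-RKL with $\eta_t=\infty$, so that $\beta_t=1$ and $\pi_{t+1}=\pi^{q_t}$.

## 4 Theoretical Guarantees

We begin by reducing sub-optimality to the span of a Bellman residual. This step applies to any softmax policy.

**Theorem 1 (Generic Reduction to the Bellman Residual).** *For every state-action function $z$,*

$$\|v_\tau^*-v_\tau^{\pi^z}\|_\infty\le\Psi\!\left(\frac{\operatorname{sp}(T_\tau z-z)}{1-\gamma}\right).$$

To use this reduction, we need logits for $\pi_t$. All four actors turn out to average past critics, up to an error proportional to the step size.

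**Proposition 1 (Policy Optimization Error).** *Suppose $\eta_t\le1/(4H)$ for all $t$. For each of the four actors, there are functions $\xi_t$ with $-\eta_tH^2\le\xi_t\le4\eta_tH^2$ such that $\pi_t=\pi^{z_t}$, where*

$$z_0=0,\qquad z_{t+1}=\alpha_tz_t+\beta_t(q_t+\xi_t). \tag{5}$$

*For NPG-RKL, this holds with $\xi_t=0$ for arbitrary $\eta_t\in(0,\infty]$.*

Define the actor residual, the critic residual and the entropy mismatch by

$$b_t:=T_\tau z_t-z_t,\qquad \rho_t:=T_\zeta^{\pi_t}q_t-q_t,\qquad g_t:=\gamma(\zeta-\tau)P\mathcal H(\pi_t).$$

The critic residual uses the critic's own coefficient, so its bound contains no mismatch term.

**Proposition 2 (Policy Evaluation Error).** *If $\eta_t\le1/(4H)$ for all $t$, then for each of the four actors,*

$$\sum_{t<K}\|\rho_t\|_\infty\le\frac{5\gamma^mH^2}{1-\gamma^m}\sum_{t<K}\eta_t.$$

**Proposition 3 (Residual Recursion).** *Whenever $\pi_t=\pi^{z_t}$ with $z_t$ given by (5),*

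$$b_{t+1}=\alpha_tb_t+\beta_t\big[-g_t+\rho_t+(\gamma P^{\pi_t}-I)\xi_t\big]+\gamma\tau P\,\mathrm{KL}(\pi_t\|\pi_{t+1}).$$

The mismatch enters this recursion with total weight at most one. Combining the four results gives our main theorem.

**Theorem 2 (Last-Iterate Sub-optimality).** *Consider NPG-RKL, SPMA-RKL, NPG-FKL or SPMA-FKL with the critic (3), any $m$, and $\eta_t=\frac1{c+\tau(t+1)}$ with $c\ge4H$. For every $K\ge1$,*

$$\|v_\tau^*-v_\tau^{\pi_K}\|_\infty\;\le\;\Psi(\gamma\delta+\varepsilon_K)\;\le\;\min\left\{\gamma\delta+\varepsilon_K,\ \frac{(\gamma\delta+\varepsilon_K)^2}{8\tau}\right\},$$

*where*

$$\varepsilon_K:=\frac{1}{(1-\gamma)(c+\tau(K+1))}\left[c+\tau+\frac{14H^2}{1-\gamma^m}\ln\Big(1+\frac{\tau K}{c}\Big)\right].$$

For $\zeta\le\tau$, every constant $c$ allowed in (1) satisfies $c\ge4H$. Taking $c=\Theta(H)$ and suppressing the entropy coefficients and $\ln A$ as (1) does,

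$$\varepsilon_K=\tilde O\!\left(\frac1{K(1-\gamma)^3}+\frac{\gamma^m}{K(1-\gamma)^4}\right).$$

Thus the linear branch of Theorem 2 already saves one horizon factor in the evaluation term. It also shrinks the floor by a factor of at least $2/(1-\gamma)^2$, which is $20{,}000$ at $\gamma=0.99$. The quadratic branch gives a floor of order $(\tau-\zeta)^2$ and, for $\zeta=\tau$, a rate of $\tilde O(1/K^2)$. Averaging over the iterates shows that the mixture policy also has floor at most $\Psi(\gamma\delta)$.

Next, we show that a constant step size makes the transient geometric.

**Theorem 3 (NPG-RKL and DSAC with a Constant Step Size).** *Consider NPG-RKL with the critic (3), any $m$, and $\eta_t=\eta\in(0,\infty]$. Let $\alpha=1/(1+\eta\tau)$, $\beta=1-\alpha$ and $\mu=\max\{\alpha,\gamma\}$. For every $K\ge1$, both of the following hold:*

$$\text{(a)}\quad\|v_\tau^*-v_\tau^{\pi_K}\|_\infty\le\frac{2\delta}{1-\gamma}+H(K+1)\mu^{K-1},$$

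$$\text{(b)}\quad\|v_\tau^*-v_\tau^{\pi_K}\|_\infty\le\Psi\!\left(\gamma\delta+\frac{21\beta\delta^2}{\tau(1-\gamma)^3(1-\gamma^m)}+\frac{1+3H^2K^3/\tau}{1-\gamma}\,\mu^{K-2}\right).$$

The floor in (b) tends to $\Psi(\gamma\delta)$ as $\eta\to0$. For any fixed $\eta$, it equals $(1+o(1))\gamma^2\delta^2/(8\tau)$ as $\zeta\to\tau$. When $\zeta=\tau$, the sub-optimality is $O(K^6\mu^{2K})$.

**Comparison to existing results:** To our knowledge, (1) is the best previous guarantee for this framework when $\zeta\ne\tau$. The special case $\zeta=0$, $m=1$, $\eta=\infty$ is Boltzmann value iteration. For it, Song et al. (2019) and Pan et al. (2019) bound the distance between the value estimates and the unregularized optimum, whereas we bound the loss of the policy.

For $\zeta=\tau$ and exact evaluation, linear convergence was proved by Cen et al. (2022), Lan (2023) and Zhan et al. (2023), and tight local rates by Liu et al. (2024). Liu et al. (2025) treat temporal-difference critics without regularization. Zorba et al. (2026) obtain a linear rate with regularization, using a growing number of critic steps and a concentrability assumption. The closest result is that of Chen et al. (2026). With a one-step critic and any constant step size, they prove linear convergence in value with a factor arbitrarily close to $\mu$. They allow general regularizers, arbitrary initializations and sampling, which we do not, but use the same regularizer in the actor and the critic. For entropy regularization, Theorem 3 gives the factor $\mu^2$ in that case, and extends to $\zeta\ne\tau$ and all $m$.

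**Relation to existing techniques:** Representing NPG logits as averaged critics is standard (Vieillard et al., 2020; Cen et al., 2022; Nanda and Chen, 2026). Proposition 3 is motivated by the view of policy iteration as Newton's method (Puterman and Brumelle, 1979; Li et al., 2023). Theorem 1 is a soft counterpart of the residual bounds of Williams and Baird (1993). Its proof uses the correspondence between soft $q$ functions and rewards (Garg et al., 2021) and a variance recursion in the spirit of Sobel (1982). That regularized sub-optimality is quadratic in small errors is known (Mei et al., 2020; Tiapkin et al., 2023). The function $\phi$ is the known maximum of the KL divergence when the log-likelihood ratio has bounded range (Dong et al., 2020). The one-sided estimates behind Theorem 3 adapt monotonicity arguments for modified policy iteration (Scherrer et al., 2015; Liu et al., 2025).

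## 5 Tightness of the Guarantees

We now test the upper bounds against explicit MDPs.

**Conclusion 1: The Floor $\Psi(\gamma\delta)$ is Exact.** Let $h$ be the entropy of the distribution proportional to $(e^{1/\tau},1,\dots,1)\in\mathbb R^A$. It satisfies $h\le(A-1)(1+1/\tau)e^{-1/\tau}$.

**Theorem 4 (Matching Lower Bound).** *Let $\gamma\in(0,1)$, $A\ge2$ and $\max\{\tau,\zeta\}\ln A\le1$. There is a three-state MDP on which every method covered by Theorem 2 or Theorem 3 satisfies*

$$\lim_{K\to\infty}\|v_\tau^*-v_\tau^{\pi_K}\|_\infty=\Psi\!\left(\gamma\delta\Big(1-\frac h{\ln A}\Big)\right).$$

For example, $h<10^{-6}$ when $A=18$ and $\tau=0.05$. The ratio between this lower bound and the floor in Theorem 2 tends to one as $\tau\to0$ with $\zeta/\tau\neq1$ fixed.

**Conclusion 2: The Rate $1/K^2$ is Tight for These Step Sizes.** Take one state, two actions with rewards $1$ and $0$, and NPG-RKL with $\zeta=\tau$ and the step sizes of Theorem 2. By (5), the two logits differ by $1-\frac{c+\tau}{c+\tau(K+1)}$, whereas the optimal difference is $1$. The last iterate therefore loses $\frac\tau{1-\gamma}\mathrm{KL}(\pi_K\|\pi_\tau^*)=\Theta(1/K^2)$. The mixture gives weight $1/K$ to the sub-optimal policy $\pi_0$, so it loses $\Omega(1/K)$.

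**Conclusion 3: The Proximal Term Saves a Horizon Factor.** The floor in Theorem 3(a) exceeds $\delta$ by a factor of order $1/(1-\gamma)$. For DSAC, this is unavoidable in a bound that is independent of the number of states.

**Theorem 5 (Lower Bound for DSAC without Critic Entropy).** *Let $A=2$, $\gamma\ge0.999$ and $\tau\le1-\gamma$. For every sufficiently large $K$, there is an MDP with $K+1$ states on which DSAC with $\zeta=0$ and $m=1$ satisfies*

$$\|v_\tau^*-v_\tau^{\pi_K}\|_\infty\ge\frac{\delta}{100(1-\gamma)}.$$

On the same MDPs and with the same critic, all four actors of Theorem 2 lose at most $\delta+\varepsilon_K$.

## 6 Conclusion and Future Work

We identified $\Psi(\gamma\delta)$ as the worst-case cost of decoupling actor and critic entropy under the decreasing step sizes of Asad et al. (2025). The guarantee holds for the last iterate, for both KL directions and for every evaluation depth. We also showed that the proximal term improves the worst-case error over DSAC by a horizon factor.

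Open directions include (i) sampled critics and function approximation; (ii) automatically tuned $\tau$; and (iii) the exact floor at intermediate constant step sizes.

---

# Supplementary Material

## Organization of the Appendix

- **A** Theoretical Results: proofs of Theorem 1, Propositions 1–3, and Theorems 2 and 3
- **B** Lower Bounds: proofs of Theorems 4 and 5
- **C** Helper Lemmas

Throughout, we use the convention $0^0=1$ and the notation

$$\omega:=\gamma|\tau-\zeta|\ln A=(1-\gamma)\gamma\delta,\qquad D_t:=\operatorname{sp}(q_t+\xi_t-z_t).$$

Thus $\operatorname{sp}(g_t)\le\omega$ and $\operatorname{sp}(z_{t+1}-z_t)=\beta_tD_t$. Also, $T_\zeta^{\pi_t}q=T_\tau^{\pi_t}q+g_t$ for every $q$.

## A Theoretical Results

### A.1 Proof of Theorem 1

Let $b=T_\tau z-z$ and $y=\operatorname{sp}(b)/(1-\gamma)$. Since $z=(r-b)+\gamma PL(z)$, the policy $\pi^z$ is soft-optimal for the reward $r-b$. Adding a constant to the reward preserves optimality. Hence $\pi^z$ is also soft-optimal for $r+f$, where

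$$f:=\max b-b\in[0,(1-\gamma)y].$$

If $y=0$, the claim follows. Assume $y>0$.

**Step 1: Interpolating the rewards.** Let $Q_\lambda$ solve $Q=r+\lambda f+\gamma PL(Q)$, and set $V_\lambda=L(Q_\lambda)$ and $\pi_\lambda=\pi^{Q_\lambda}$. The Jacobian $I-\gamma P^{\pi_\lambda}$ is invertible, so these functions are smooth in $\lambda$. Differentiating, and omitting the subscript $\lambda$,

$$Q'=f+\gamma PV',\qquad V'=\langle\pi,Q'\rangle,\qquad V''=\gamma\langle\pi,PV''\rangle+\tfrac1\tau\operatorname{Var}_\pi(Q').$$

The first two equations say that $V'$ is the unregularized value of $\pi_\lambda$ for the reward $f$. Therefore $0\le V'\le y$. Moreover, $v_\tau^*=V_0$ and $v_\tau^{\pi^z}=V_1-V_1'$.

**Step 2: A differential inequality.** Let $\chi(u)=u(y-u)$, which is concave and nonnegative on $[0,y]$. Write $Q'=(1-\gamma)\frac f{1-\gamma}+\gamma PV'$. Jensen's inequality gives $\chi(Q')\ge\gamma P\chi(V')$. Since $\chi$ is quadratic,

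$$\chi(V')=\langle\pi,\chi(Q')\rangle+\operatorname{Var}_\pi(Q')\ge\gamma\langle\pi,P\chi(V')\rangle+\operatorname{Var}_\pi(Q').$$

Thus $W:=\chi(V')-\tau V''$ satisfies $W\ge\gamma\langle\pi,PW\rangle$. Taking the minimum over states yields $W\ge0$, that is,

$$\tau V''\le V'(y-V'). \tag{6}$$

**Step 3: Integration.** Fix a state $s$ and put

$$x=y/\tau,\qquad p=V_1'(s)/y\in[0,1],\qquad R(\lambda)=e^{(V_\lambda(s)-V_1(s))/\tau}.$$

Then $R(1)=1$ and $R'(1)=xp$. By (6), $R''=\tau^{-2}(\tau V''+V'^2)R\le xR'$. Hence $e^{-x\lambda}R'(\lambda)$ is nonincreasing, and $R'(\lambda)\ge xp\,e^{-x(1-\lambda)}$ on $[0,1]$. Integrating gives $R(0)\le1-p+pe^{-x}$. By Lemma 1,

$$0\le v_\tau^*(s)-v_\tau^{\pi^z}(s)=\tau[xp+\ln R(0)]\le\tau\big[xp+\ln(1-p+pe^{-x})\big]\le\tau\phi(x).\qquad\square$$

### A.2 Proof of Proposition 1

Fix a state, and write $\simeq$ for equality up to an action-independent constant. It suffices to show

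$$(1+\tau_t)\ln\pi_{t+1}\simeq\ln\pi_t+\eta_t(q_t+\xi_t), \tag{7}$$

because multiplying (7) by $\tau\alpha_t$ gives $\tau\ln\pi_{t+1}\simeq z_{t+1}$ by induction. We will use $0\le u-\ln(1+u)\le u^2$ for $u\ge-1/2$.

**Intermediate policy.** We have $\ln\pi_{t+1/2}\simeq\ln\pi_t+\eta_t(q_t+\xi_t^{(1)})$. For NPG, $\xi_t^{(1)}=0$. For SPMA,

$$\xi_t^{(1)}=\eta_t^{-1}\ln\big(1+\eta_t(q_t-v_t)\big)-(q_t-v_t).$$

By (4), $|q_t-v_t|\le H$. In both cases $\pi_{t+1/2}$ has full support, $\xi_t^{(1)}\in[-\eta_tH^2,0]$, and $\operatorname{sp}(q_t+\xi_t^{(1)})\le5H/4$.

**Reverse KL.** The minimizer satisfies $(1+\tau_t)\ln\pi_{t+1}\simeq\ln\pi_{t+1/2}$. This gives (7) with $\xi_t=\xi_t^{(1)}$. For NPG, no restriction on $\eta_t$ was used, and the case $\eta_t=\infty$ holds by definition.

**Forward KL.** The objective is strictly convex and is infinite on the boundary of the simplex. Its unique minimizer therefore satisfies $\pi_{t+1/2}/\pi_{t+1}\simeq\tau_t\ln\pi_{t+1}$. Averaging under $\pi_{t+1}$ identifies the constant:

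$$\pi_{t+1/2}=\pi_{t+1}(1+u),\qquad u:=\tau_t\big(\ln\pi_{t+1}+\mathcal H(\pi_{t+1})\big). \tag{8}$$

Here $-1<u\le\tau_t\ln A\le1/4$, and on this interval $\ln(1+u)$ has derivative at least $4/5$.

Let $S_t=\operatorname{sp}(\tau\ln\pi_t)$ at the fixed state. Take logarithms in (8), and compare the most and least likely actions of $\pi_{t+1}$. This gives

$$\big(1+\tfrac45\tau_t\big)S_{t+1}\le\operatorname{sp}(\tau\ln\pi_{t+1/2})\le S_t+\tfrac54\tau_tH.$$

Since $S_0=0$, induction yields $S_t\le2H$ for all $t$.

The function $u$ has mean zero under $\pi_{t+1}$ and span $\eta_tS_{t+1}$, so $|u|\le2\eta_tH\le1/2$. Consequently,

$$\xi_t^{(2)}:=\eta_t^{-1}\big(u-\ln(1+u)\big)\in[0,4\eta_tH^2].$$

By (8), $(1+\tau_t)\ln\pi_{t+1}\simeq\ln\pi_{t+1/2}+\eta_t\xi_t^{(2)}$. This proves (7) with $\xi_t=\xi_t^{(1)}+\xi_t^{(2)}$. $\square$

When $\eta_t\le1/(4H)$ for all $t$, both $q_t+\xi_t$ and its running average $z_t$ lie in $[-H/4,2H]$. We record that

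$$D_t\le5H,\qquad \operatorname{sp}(\xi_t)\le5\eta_tH^2. \tag{9}$$

### A.3 Proof of Proposition 2

Define

$$d_t:=\langle\pi_{t+1}-\pi_t,q_t\rangle+\zeta\big(\mathcal H(\pi_{t+1})-\mathcal H(\pi_t)\big),\qquad \sigma_t:=T_\zeta^{\pi_{t+1}}q_t-q_t.$$

The operator $T_\zeta^{\pi_{t+1}}$ is affine with linear part $\gamma P^{\pi_{t+1}}$. Hence, for arbitrary step sizes,

$$\rho_0=0,\qquad\sigma_t=\rho_t+\gamma Pd_t,\qquad\rho_{t+1}=(\gamma P^{\pi_{t+1}})^m\sigma_t. \tag{10}$$

Lemma 2(ii), together with (4) and (9), gives $\|d_t\|_\infty\le\beta_tD_tH/\tau\le5\eta_tH^2$. Therefore

$$\|\rho_{t+1}\|_\infty\le\gamma^m\big(\|\rho_t\|_\infty+5\eta_tH^2\big).$$

Unrolling this inequality and summing over $t$ proves the claim. $\square$

### A.4 Proof of Proposition 3

Applying (2) to $z_{t+1}$ and $\pi_t$ gives

$$b_{t+1}=\big(T_\tau^{\pi_t}z_{t+1}-z_{t+1}\big)+\gamma\tau P\,\mathrm{KL}(\pi_t\|\pi_{t+1}).$$

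The map $z\mapsto T_\tau^{\pi_t}z-z$ is affine. At $z_t$ it equals $b_t$, because $\pi_t=\pi^{z_t}$. At $q_t+\xi_t$ it equals $\rho_t-g_t+(\gamma P^{\pi_t}-I)\xi_t$. Substituting the convex combination (5) completes the proof. $\square$

Stochastic matrices do not increase the span. Using Lemma 2(i) for the KL term, we obtain

$$\operatorname{sp}(b_{t+1})\le\alpha_t\operatorname{sp}(b_t)+\beta_t(\omega+J_t),\qquad J_t:=2\|\rho_t\|_\infty+2\operatorname{sp}(\xi_t)+\frac{\beta_tD_t^2}{8\tau}. \tag{11}$$

Initially, $b_0=r+\gamma\tau\ln A$, so $b_0\ge0$ and $\operatorname{sp}(b_0)\le1$.

### A.5 Proof of Theorem 2

Let $n_t=c+\tau(t+1)$. Then $\alpha_t=n_t/n_{t+1}$ and $\beta_t=\tau/n_{t+1}$. Multiplying (11) by $n_{t+1}$ and telescoping,

$$n_K\operatorname{sp}(b_K)\le c+\tau+K\tau\omega+\tau\sum_{t<K}J_t.$$

By Proposition 2, (9) and $\beta_t/\tau\le\eta_t$,

$$\sum_{t<K}J_t\le\left(\frac{10\gamma^m}{1-\gamma^m}+10+\frac{25}8\right)H^2\sum_{t<K}\eta_t\le\frac{14H^2}{1-\gamma^m}\sum_{t<K}\eta_t.$$

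Comparison with an integral gives $\tau\sum_{t<K}\eta_t\le\ln(1+\tau K/c)$. Since $K\tau\le n_K$, it follows that $\operatorname{sp}(b_K)/(1-\gamma)\le\gamma\delta+\varepsilon_K$. Theorem 1 and Lemma 1 finish the proof. $\square$

### A.6 Proof of Theorem 3

Here $\xi_t=0$. Let $g_+=\gamma\max\{\zeta-\tau,0\}\ln A$, so that $g_+-\omega\le g_t\le g_+$.

**Step 1: One-sided residual bounds.** Split

$$d_t=d_t^0+(\zeta-\tau)\big(\mathcal H(\pi_{t+1})-\mathcal H(\pi_t)\big),$$

where $d_t^0$ is defined like $d_t$, with the entropy weight $\tau$ in place of $\zeta$. Apply Lemma 2(ii) with $z=z_t$ and $w=\beta(q_t-z_t)$. Along this path, $q_t-\tau\ln p_\lambda$ equals $(1-\lambda\beta)(q_t-z_t)$ up to an action-independent term. Hence

$$d_t^0=\frac\beta\tau\int_0^1(1-\lambda\beta)\operatorname{Var}_{p_\lambda}(q_t-z_t)\,d\lambda\in\Big[0,\frac{\beta D_t^2}{4\tau}\Big].$$

The entropy difference has magnitude at most $\ln A$. By the same lemma with $q=0$ and $\kappa=1$, it also has magnitude at most $\beta D_t\ln(A)/\tau$. Thus

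$$\gamma d_t\ge-\omega,\qquad \gamma\|d_t\|_\infty\le\frac\beta\tau\Big(\frac{D_t^2}4+\omega D_t\Big). \tag{12}$$

By (10) and induction,

$$\sigma_t\ge-\frac\omega{1-\gamma^m},\qquad \rho_t\ge-\frac{\gamma^m\omega}{1-\gamma^m}\ge-\delta.$$

The KL term in Proposition 3 is nonnegative and $b_0\ge0$. Another induction therefore gives

$$b_t\ge-g_+-\delta. \tag{13}$$

Next, $q_{t+1}=T_\zeta^{\pi_{t+1}}q_t+\sum_{1\le j<m}(\gamma P^{\pi_{t+1}})^j\sigma_t$. The sum is at least $-\frac{\gamma-\gamma^m}{1-\gamma}\cdot\frac\omega{1-\gamma^m}\ge-\frac{\gamma\omega}{1-\gamma}$. Combining this with $g_{t+1}\ge g_+-\omega$ and $\omega/(1-\gamma)\le\delta$,

$$q_{t+1}\ge T_\tau^{\pi_{t+1}}q_t+g_+-\delta. \tag{14}$$

**Step 2: Bounding the logits.** Let $\bar q=q_\tau^*+g_+/(1-\gamma)$. Then $0\le\bar q\le H$, and $\bar q=T_\tau\bar q+g_+\ge T_\zeta^\pi\bar q$ for every $\pi$. Monotonicity gives $q_t\le\bar q$ for all $t$, and hence $z_t\le\bar q$.

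Set $e_t=T_\tau z_t+g_+-z_{t+1}$. By (5) and (14),

$$T_\tau z_{t+1}=\alpha T_\tau^{\pi_{t+1}}z_t+\beta T_\tau^{\pi_{t+1}}q_t\le\alpha T_\tau z_t+\beta(q_{t+1}-g_++\delta).$$

Since $z_{t+2}=\alpha z_{t+1}+\beta q_{t+1}$, this gives $e_{t+1}\le\alpha e_t+\beta\delta$. Also, $e_0\le1+\gamma\tau\ln A+g_+\le(1-\gamma)H$. Therefore $e_t\le(1-\gamma)H\alpha^t+\delta$.

Now $0\le\bar q-z_{t+1}=T_\tau\bar q-T_\tau z_t+e_t$. By contraction,

$$\|\bar q-z_t\|_\infty\le G_t+\frac\delta{1-\gamma},\qquad G_t:=H\Big[\gamma^t+(1-\gamma)\sum_{i<t}\alpha^i\gamma^{t-1-i}\Big]. \tag{15}$$

Note that $G_t\le H\min\{1,(t+1)\mu^{t-1}\}$.

**Step 3: Part (a).** By (2),

$$v_\tau^*-v_\tau^{\pi_K}=\big[L(q_\tau^*)-L(z_K)\big]+\langle\pi_K,z_K-q_\tau^{\pi_K}\rangle.$$

By (15), the first term is at most $G_K+\frac{\delta-g_+}{1-\gamma}$. Since $z_K-q_\tau^{\pi_K}=-(I-\gamma P^{\pi_K})^{-1}b_K$, (13) bounds the second term by $\frac{g_++\delta}{1-\gamma}$. Adding the two bounds proves (a).

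**Step 4: Part (b).** By (13), (14) and $q_t-z_{t+1}=\alpha(q_t-z_t)$,

$$q_{t+1}-z_{t+1}\ge b_{t+1}+\gamma P^{\pi_{t+1}}(q_t-z_{t+1})+g_+-\delta\ge\alpha\gamma P^{\pi_{t+1}}(q_t-z_t)-2\delta.$$

As $q_0-z_0\ge0$, we get $q_t-z_t\ge-2\delta/(1-\gamma)$. Together with $q_t\le\bar q$ and (15), this yields

$$D_t\le\bar D_t:=G_t+\frac{3\delta}{1-\gamma}.$$

Since $\omega\le\bar D_t/3$, (10) and (12) give $\|\rho_{t+1}\|_\infty\le\gamma^m\big(\|\rho_t\|_\infty+\frac{7\beta}{12\tau}\bar D_t^2\big)$. Moreover,

$$\bar D_i^2\le2H^2(i+1)\mu^{i-1}+\frac{18\delta^2}{(1-\gamma)^2}.$$

Using $\gamma^m\le\mu$, we obtain for $t<K$,

$$J_t\le\frac{7\beta}{6\tau}\sum_{i\le t}(\gamma^m)^{t-i}\bar D_i^2\le\frac{21\beta\delta^2}{\tau(1-\gamma)^2(1-\gamma^m)}+\frac{3H^2K^2}\tau\mu^{t-1}.$$

Unrolling (11) and using $\alpha\le\mu$,

$$\operatorname{sp}(b_K)\le\omega+\frac{21\beta\delta^2}{\tau(1-\gamma)^2(1-\gamma^m)}+\Big(1+\frac{3H^2K^3}\tau\Big)\mu^{K-2}.$$

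Theorem 1 now gives (b). $\square$

## B Lower Bounds

### B.1 Proof of Theorem 4

If $\zeta=\tau$, the claim follows from Theorems 2 and 3. Otherwise, set

$$k=\ln\big(1+(A-1)e^{-1/\tau}\big),\qquad x=\frac{\gamma|\tau-\zeta|(\ln A-h)}{\tau(1-\gamma)}>0.$$

Direct calculation gives $h=k+\frac1\tau\cdot\frac{A-1}{e^{1/\tau}+A-1}$. In particular, $0\le k\le h\le(A-1)(1+1/\tau)e^{-1/\tau}$.

**The MDP.** There are three states and a parameter $u\in[0,1]$.

- State $s_1$ is absorbing. Action 1 has reward $1$, and the other actions have reward $0$.
- State $s_2$ is absorbing, and every action has reward $u$.
- In state $s_0$, action 1 has reward $\tau\ln(A-1)\in[0,1]$ and leads to $s_1$. The other actions have reward $0$ and lead to $s_2$.

**The limiting policy.** For each method under consideration, $\xi_t\to0$ and $\sum_t\beta_t=\infty$. By (5), whenever $q_t(s,a)-q_t(s,a')$ converges, $z_t(s,a)-z_t(s,a')$ converges to the same limit.

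At an absorbing state, action differences of both $q_t$ and $q_\tau^*$ equal reward differences. Hence $\pi_t\to\pi_\tau^*$ at $s_1$ and $s_2$, where the limiting entropies are $h$ and $\ln A$ respectively.

No transition enters $s_0$, so $T_\zeta^\pi$ depends on $\pi$ only at $s_1$ and $s_2$. Writing $q_\infty=q_\zeta^{\pi_\tau^*}$, it follows that

$$\|q_t-q_\infty\|_\infty\le\gamma^m\|q_{t-1}-q_\infty\|_\infty+o(1).$$

Thus $q_t\to q_\infty$ and $\pi_t\to\pi_\infty:=\pi^{q_\infty}$. At $s_0$,

$$q_\infty(s_0,a)-q_\tau^*(s_0,a)=\frac{\gamma(\zeta-\tau)}{1-\gamma}\cdot\begin{cases}h,&a=1,\\ \ln A,&a\ne1.\end{cases}$$

Let $U=\{1\}$ if $\zeta<\tau$, and $U=\{2,\dots,A\}$ otherwise. Then $\pi_\infty(a|s_0)\propto\pi_\tau^*(a|s_0)\,e^{x\mathbf 1\{a\in U\}}$.

Put $p=\pi_\infty(U|s_0)$. Since $q_\tau^{\pi_\infty}=q_\tau^*$, (2) shows that the loss of $\pi_\infty$ at $s_0$ is

$$\tau\,\mathrm{KL}(\pi_\infty\|\pi_\tau^*)(s_0)=\tau\big[xp+\ln(1-p+pe^{-x})\big].$$

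Its loss at the other two states is zero.

**Choosing $u$.** By Lemma 1, this expression equals $\tau\phi(x)$ for some $p$ whose log-odds lie in $[0,x]$. It therefore suffices to show that the log-odds of $U$ under $\pi_\tau^*(\cdot|s_0)$ can take every value in $[-x,0]$.

The log-odds of action 1 under $\pi_\tau^*(\cdot|s_0)$ are

$$\ell(u)=\frac\gamma{1-\gamma}\Big[\frac{1-u}\tau+k-\ln A\Big].$$

Hence $\ell(1)\le-\frac{\gamma(\ln A-h)}{1-\gamma}\le0$ and $\ell(0)\ge\frac{\gamma(1-\tau\ln A)}{\tau(1-\gamma)}\ge0$.

- If $\zeta<\tau$, then $|\tau-\zeta|\le\tau$ gives $\ell(1)\le-x$. So the range of $\ell$ contains $[-x,0]$.
- If $\zeta>\tau$, then $\zeta\ln A\le1$ gives $\ell(0)\ge x$. So the range of $-\ell$ contains $[-x,0]$.

A suitable $u$ exists in both cases, and it does not depend on the method. Continuity of $\pi\mapsto v_\tau^\pi$ completes the proof. $\square$

### B.2 Proof of Theorem 5

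We build a chain that amplifies a small change in the critic into a large one-step drop. The drop then traps the policy in a self-loop. Such traps appear in lower bounds for approximate value iteration with adversarial errors (Scherrer and Lesner, 2012). Here the exact DSAC updates generate the errors themselves.

Let $M=1/(1-\gamma)\ge1000$. We work with $\tau=1$ and rewards in $[-M/2,M/2]$, and prove a loss of at least $M^2\ln(2)/100$. This suffices: for $\tau\le1/M$, replacing $r$ by $\frac12+\tau r$ gives rewards in $[0,1]$, the same sequence of policies, and a loss multiplied by $\tau$.

With $V_0=v_0^{\pi_0}$ and $V_{t+1}=\langle\pi_{t+1},q_t\rangle$, the iterates satisfy $q_t=r+\gamma PV_t$ and $\pi_{t+1}\propto e^{q_t}$. Define

$$f(x)=\frac x{1+e^x},\qquad B(x)=\frac{xe^x}{1+e^x}=x-f(x).$$

If the two action values at a state are $(x,0)$, its next $V$ value is $B(x)$.

We have $B(-x)=-f(x)$, $B(2)>1.76$, $f(2)<1/4$, and $f'(x)=\frac{1-B(x)}{1+e^x}$. Thus $f$ is positive and strictly decreasing on $[2,\infty)$, with $f'\le-0.76/(1+e^3)\le-1/30$ on $[2,3]$. For $u\ge0$, it follows that

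$$u+\frac{\min\{u,1\}}{30}\le B(2+u)-B(2)\le u+\frac14. \tag{16}$$

**Step 1: The chain.** Let $N=K-2\ge2$. Take states $0,\dots,N$ and a zero-reward absorbing state labelled $-1$. In state $i\ge0$, action 1 has reward $r_i$ and leads to $i-1$. Action 2 has reward $0$ and leads to $-1$.

Write $x_i=V_i(i)$, $y_i=V_{i+1}(i)$ and $\Delta_i=x_i-y_i$. These depend only on $r_0,\dots,r_i$. For $i\ge1$,

$$x_i=B(r_i+\gamma x_{i-1}),\qquad y_i=B(r_i+\gamma y_{i-1}).$$

Choose the rewards in order:

- Set $r_0=1$. Then $x_0=\frac12<B(1)=y_0$.
- Set $r_1=-2-\gamma y_0$. Then $y_1=-f(2)$ and $\Delta_1=f(2)-f(2+\gamma(y_0-x_0))\in(0,\frac14)$.
- For $i\ge2$, set $r_i=2-\gamma y_{i-1}$. Then $y_i=B(2)$ and $\Delta_i=B(2+\gamma\Delta_{i-1})-B(2)$.

All these rewards have magnitude at most $3$. By (16), $\Delta_i\le M/4$.

While $\gamma\Delta_i<1$, (16) gives $\Delta_{i+1}\ge\frac{31}{30}\gamma\Delta_i\ge1.03\,\Delta_i$ for $i\ge1$. Once $\gamma\Delta_i\ge1$, this inequality persists and $\Delta_{i+1}\ge\gamma\Delta_i+\frac1{30}$. Hence $\liminf_i\Delta_i\ge M/30$. For all large $N$, we have $\Delta_N\ge M/31$, and so

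$$\gamma^2\Delta_N/2-1\ge0.015M. \tag{17}$$

**Step 2: The trap.** Add a state $\star$. Its action 1 has reward $0$ and leads to $N$. Its action 2 returns to $\star$ with reward

$$r_\star=(1-\gamma)\gamma x_N-\gamma\Delta_N/2\in[-M/8,1].$$

By (2), $V_{N+1}(\star)\ge q_N(\star,1)-\ln2\ge\gamma x_N-1$. Therefore

$$q_{N+1}(\star,2)\ge\gamma x_N-\gamma\Delta_N/2-1,\qquad q_{N+1}(\star,1)=\gamma x_N-\gamma\Delta_N.$$

By (17), $\pi_K(1|\star)\le e^{-0.015M}\le1/M$. That is, $\pi_K(2|\star)\ge\gamma$.

**Step 3: The loss.** Since $\zeta=0$, monotonicity gives $q_N\le q_\tau^*$. Hence $v_\tau^*(\star)\ge q_N(\star,1)=\gamma x_N$. Let $\Lambda=v_\tau^*(\star)-v_\tau^{\pi_K}(\star)\ge0$. Then

$$v_\tau^*(\star)-q_\tau^{\pi_K}(\star,2)=(1-\gamma)v_\tau^*(\star)-r_\star+\gamma\Lambda\ge\gamma\Delta_N/2+\gamma\Lambda.$$

The corresponding difference for action 1 is nonnegative, and the entropy at $\star$ is at most $1$. Averaging over $\pi_K(\cdot|\star)$ gives $\Lambda\ge\gamma^2\Delta_N/2+\gamma^2\Lambda-1$. By (17),

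$$\Lambda\ge\frac{0.015M}{1-\gamma^2}\ge0.0075M^2\ge\frac{M^2\ln2}{100}.\qquad\square$$

## C Helper Lemmas

We use Hoeffding's lemma (Hoeffding, 1963): if a random variable $X$ takes values in an interval of length $l$, then $\ln\mathbb E e^{X-\mathbb EX}\le l^2/8$.

**Lemma 1.** *Let $F_x(p)=xp+\ln(1-p+pe^{-x})$. For $x>0$, we have $\phi(x)=\max_{p\in[0,1]}F_x(p)$, and the maximizer satisfies $\ln\frac p{1-p}\in[0,x]$. The function $\phi$ is nondecreasing and 1-Lipschitz on $[0,\infty)$, and*

$$\ln\cosh(x/2)\le\phi(x)\le\min\{x,x^2/8\}.$$

*Proof.* The function $F_x$ is concave in $p$. Its derivative is $x-2\tanh(x/2)\ge0$ at $p=\frac12$, and $x-\sinh x\le0$ at $p=\frac{e^x}{1+e^x}$. This locates the maximizer. Solving $F_x'(p)=0$ gives $p=\frac1{1-e^{-x}}-\frac1x$, and substitution gives $\phi(x)$.

For $x\ge0$, we have $\partial_xF_x(p)=p-\frac{pe^{-x}}{1-p+pe^{-x}}\in[0,1]$, and $F_0=0$. This proves monotonicity, the Lipschitz property and $\phi(x)\le x$.

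Finally, $F_x(p)=\ln\mathbb Ee^{-x(X-p)}$ for $X\sim\mathrm{Bernoulli}(p)$, so Hoeffding's lemma gives $\phi(x)\le x^2/8$. The lower bound is $F_x(1/2)$. $\square$

**Lemma 2.** *Let $z,w,q\in\mathbb R^A$, $\kappa\ge0$ and $p_\lambda\propto e^{(z+\lambda w)/\tau}$.*

*(i) $\mathrm{KL}(p_0\|p_1)\le\operatorname{sp}(w)^2/(8\tau^2)$.*

*(ii) The function $\Phi(\lambda)=\langle p_\lambda,q\rangle+\kappa\mathcal H(p_\lambda)$ satisfies $\Phi'(\lambda)=\frac1\tau\operatorname{Cov}_{p_\lambda}(w,\,q-\kappa\ln p_\lambda)$. If $q\ge0$, then $|\Phi'(\lambda)|\le\operatorname{sp}(w)\,\Phi(\lambda)/\tau$.*

*Proof.* For (i), write $\mathrm{KL}(p_0\|p_1)=\ln\mathbb E_{p_0}e^{(w-\mathbb E_{p_0}w)/\tau}$ and apply Hoeffding's lemma.

For (ii), the derivative formula follows from $\partial_\lambda p_\lambda=p_\lambda(w-\mathbb E_{p_\lambda}w)/\tau$. If $q\ge0$, then $Y=q-\kappa\ln p_\lambda$ is nonnegative and has mean $\Phi(\lambda)$. Hence

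$$|\operatorname{Cov}(w,Y)|=\big|\mathbb E[(w-\mathbb Ew)Y]\big|\le\operatorname{sp}(w)\,\Phi(\lambda).\qquad\square$$
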